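# Single-Point Convergence of Sequential Convex Programming with Scalar Agents: The Role of the Coupling Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether separability makes the inexact sequential convex programming (SCP) scheme of Tran Dinh, Necoara and Diehl converge to a single point. We consider scalar agents on compact intervals, tied by $p$ linear equations, with polyhedral penalties and a constant proximal parameter. We assume no Kurdyka–Łojasiewicz inequality and allow nonisolated stationary points. For any $p$ and data of class $C^{\max\{2,p\}}$, every run converges for almost every right-hand side. For one equation involving all agents, every run converges for every right-hand side, under the original smoothness assumptions of the scheme. With two equations, exceptional right-hand sides do occur: we construct a $C^\infty$ problem with six agents whose iterates oscillate forever from an open set of starting points.**

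## I. Introduction

Many network problems consist of subsystems that have their own nonconvex costs and interact only through linear balance equations. A decomposition method for such a problem proposes a new set-point to each subsystem in every round. It is not enough that the proposals approach the set of stationary points, since they may keep travelling inside that set. One wants them to settle.

Tran Dinh, Necoara and Diehl [1] combine a penalty function with an inexact SCP scheme whose subproblems are suited to dual decomposition. They show that the limit points form a connected set of stationary points, and they obtain convergence when this set is finite. Separability is used there only to solve the subproblems. We ask whether it also forces the outer iterates to converge.

For general smooth costs, descent dynamics need not converge [2]. The usual remedy is a Kurdyka–Łojasiewicz (KL) inequality [2], [3]. Bolte and Pauwels [4] and Pauwels [5] proved convergence of SCP-type schemes in this way for semialgebraic or definable data. Recent extensions such as [6] retain a KL hypothesis. A second remedy is to perturb both the objective and the right-hand side, which generically gives nondegenerate solutions [7]. Perturbing only the right-hand side gives neither nondegeneracy nor a KL inequality, as Section II shows.

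The closest work concerns a differential equation. Pego [8] and Park and Pego [9] proved that bounded solutions of $\dot u_j=-f(u_j)+\sum_k\mu_kf(u_k)$, $j=1,\dots,N$, converge when $f$ is locally Lipschitz and piecewise $C^1$. This is a separable gradient flow with one conserved linear quantity. Their proofs use an interval of regular values of $f$ and the smooth curve of equilibria above it. Park and Pego also constructed nonconvergent solutions with infinitely many components. We know of no corresponding result for several coupling constraints or for the SCP iteration.

*Contribution:* We answer the question for scalar agents on compact intervals, with polyhedral penalties and a constant proximal parameter.

1. For any number $p$ of coupling constraints and $C^{\max\{2,p\}}$ data, all runs converge unless the right-hand side lies in a null set (Theorem 1). The required smoothness does not depend on the number of agents.
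2. For one constraint involving all agents, there is no exceptional set, and the assumptions of [1] on the smoothness suffice (Theorem 2). Here an interval of regular values need not exist, so we use a Borel–Cantelli argument.
3. For two constraints, convergence can fail for $C^\infty$ data and an open set of starting points (Theorem 3).

Thus, in this class, a random perturbation of the right-hand side ensures convergence, while a random starting point does not.

*Paper outline:* Section II introduces the problem. Section III recalls the scheme and proves two lemmas. Section IV contains the convergence theorems, and Section V the counterexample.

## II. Motivation: resource allocation over networks

Suppose that each of $M$ agents chooses one number $x_i$, such as a power output or a flow. Agent $i$ has a convex cost $g_i$ and nonlinear specifications $F_i(x_i)=0$, which are penalized by a convex function $h_i$. We obtain

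$$\min_{x\in\Omega}\ \phi(x):=\sum_{i=1}^M\phi_i(x_i),\qquad \phi_i:=g_i+h_i\circ F_i,\qquad \Omega:=\{x\in X\mid Ax=b\}.\tag{1}$$

Here $X=X_1\times\dots\times X_M$, and each $X_i\subset\mathbb R$ is a compact interval with nonempty interior. The matrix $A\in\mathbb R^{p\times M}$ has rank $p$ and columns $a_i$. We consider only right-hand sides with $\Omega\neq\emptyset$. The penalized test problem in [1, Sec. V] has this form, with $h_i=\rho|\cdot|$.

The vector $b$ typically represents a demand. A statement for almost every $b$ holds with probability one whenever the demand has a density.

A generic $b$ does not make (1) well behaved in the usual sense. Take $X_i=[-1,1]$, the constraint $x_1+x_2+x_3=b$, and

$$\phi_1(t)=e^{-1/t^2}\sin(1/t),\qquad \phi_2=\phi_3=0 .$$

For every $|b|<1$, the stationary points fill infinitely many segments. The stationary values accumulate at $0$ from above, so the KL inequality fails at the points with $x_1=0$.

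## III. The sequential convex programming scheme

*Assumption 1:* On an open interval containing $X_i$, the function $g_i$ is finite and convex, and $F_i$ has an $L_{F_i'}$-Lipschitz derivative. The function $h_i:\mathbb R^{m_i}\to\mathbb R$ is convex and $L_{h_i}$-Lipschitz.

Fix $L>0$ with $L\ge L_{h_i}L_{F_i'}$ for all $i$. The constant $M_\psi$ of [1] is one admissible choice. The convex models

$$\psi_i(t;s):=g_i(t)+h_i\big(F_i(s)+F_i'(s)(t-s)\big)$$

satisfy, by [1, Lemma 1],

$$|\phi_i(t)-\psi_i(t;s)|\le \tfrac L2(t-s)^2 .\tag{2}$$

### A. Optimality condition

By (2), $\phi_i(t)+\frac L2t^2=\max_s\{\psi_i(t;s)+Lst-\frac L2s^2\}$, which is convex in $t$. Hence the graph of $\partial\phi_i+\mathcal N_{X_i}$ is the closed set

$$\Gamma_i:=\Big\{(t,\pi)\in X_i\times\mathbb R\ \Big|\ \phi_i(u)\ge\phi_i(t)+\pi(u-t)-\tfrac L2(u-t)^2\ \ \forall u\in X_i\Big\}.$$

A point $x\in\Omega$ is *stationary* if there is a multiplier $\lambda\in\mathbb R^p$ with $(x_i,a_i^T\lambda)\in\Gamma_i$ for all $i$. We call $a_i^T\lambda$ the *price* of agent $i$.

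### B. The scheme and its basic estimates

The following is [1, Algorithm 1] without its stopping test.

**Algorithm 1** *(SCP scheme)*

**Initialization:** Take $x^0\in\Omega$, $\mu\in(0,1)$ and $\varepsilon_0\ge0$.

**Iteration:** For $k=0,1,\dots$:

*Step 1.* Pick $\beta_k\in[L,2L]$ and set $q_k(x):=\sum_i\psi_i(x_i;x_i^k)+\frac{\beta_k}2\|x-x^k\|^2$.

*Step 2.* Find $x^{k+1}\in\Omega$ and $\xi^k\in\partial q_k(x^{k+1})$ with $(\xi^k)^T(u-x^{k+1})\ge-\varepsilon_k$ for all $u\in\Omega$.

*Step 3.* Set $\varepsilon_{k+1}:=\min\{\varepsilon_k,\frac{\mu L}2\|x^{k+1}-x^k\|^2\}$.

**End.**

Any inner solver that meets Step 2 may be used. We call a resulting sequence a *run* and denote its set of limit points by $\omega$. Put

$$d_k:=\|x^{k+1}-x^k\|,\qquad r_k:=d_{k-1}+d_k,\qquad V_k:=\phi(x^k)+\varepsilon_k .$$

The letter $K$ denotes constants that do not depend on $k$ and may change from line to line. Part (a) below is essentially contained in [1].

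*Lemma 1:* Under Assumption 1, every run has the following properties.

(a) $V_k-V_{k+1}\ge\frac{(1-\mu)L}2d_k^2$. Hence $d_k\to0$, $\sum_k\varepsilon_k<\infty$, and $V_k$ decreases to a limit $\phi_\infty$. The set $\omega$ is compact and connected, and $\phi=\phi_\infty$ on $\omega$.

(b) There is a bounded sequence $\lambda^k\in\mathbb R^p$ such that, for all $k\ge1$, all $i$ and all $t\in X_i$,

$$(\xi_i^k-a_i^T\lambda^k)(t-x_i^{k+1})\ge-\varepsilon_k,\tag{3}$$

$$\phi_i(t)\ge\phi_i(x_i^{k+1})+a_i^T\lambda^k(t-x_i^{k+1})-3L(t-x_i^{k+1})^2-3Lr_k^2,\tag{4}$$

$$\operatorname{dist}\big((x_i^{k+1},a_i^T\lambda^k),\Gamma_i\big)\le Kr_k .\tag{5}$$

In particular, every point of $\omega$ is stationary.

*Proof:* By (2), $q_k\ge\phi$. Strong convexity of $q_k$ and Step 2 give

$$\phi(x^k)=q_k(x^k)\ge\phi(x^{k+1})+\tfrac{\beta_k}2d_k^2-\varepsilon_k .\tag{6}$$

Together with Step 3, this proves (a).

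Let $\lambda^k$ maximize $b^T\lambda+\min_{u\in X}(\xi^k-A^T\lambda)^Tu$. Linear programming duality gives

$$(\xi^k-A^T\lambda^k)^T(u-x^{k+1})\ge-\varepsilon_k\qquad\forall u\in X,$$

which implies (3). The maximum is attained at a vertex of the arrangement of hyperplanes $a_i^T\lambda=\xi_i^k$. Choosing such a vertex makes $\lambda^k$ bounded, because $\xi^k$ is bounded.

Write $y=x_i^{k+1}$ and $\pi=a_i^T\lambda^k$. The $i$th summand of $q_k$ is convex, and it lies between $\phi_i(t)$ and $\phi_i(t)+\frac{3L}2(t-x_i^k)^2$. Thus (3) yields

$$\phi_i(t)+\tfrac{3L}2(t-x_i^k)^2\ge\phi_i(y)+\pi(t-y)-\varepsilon_k .$$

Now (4) follows from $(t-x_i^k)^2\le2(t-y)^2+2d_k^2$ and $\varepsilon_k\le\frac L2d_{k-1}^2$.

Finally, let $z$ minimize $\phi_i(t)-\pi t+4L(t-y)^2$ on $X_i$. Comparing with $t=y$ and using (4), we get $(z-y)^2\le3r_k^2$. The optimality condition reads $(z,\pi-8L(z-y))\in\Gamma_i$, which proves (5). ∎

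### C. Structure of a nonconvergent run

*Assumption 2:* Each $h_i$ is a maximum of finitely many affine functions, and $\beta_k=\beta$ for all $k$.

This covers the $\ell_1$ and $\ell_\infty$ penalties. With $h_i(v)=v$, it also covers the proximal gradient method.

Under Assumption 2, $f_i:=h_i\circ F_i=\max_jf_{ij}$, where each $f_{ij}$ is an affine function of $F_i$. The set of active indices $j$ is locally constant on a dense open subset of $X_i$. Indeed, in any open interval it is locally constant near a point where it has the fewest elements.

The next lemma shows that a run cannot wander only along affine pieces of the costs. Its choice of a maximal index set is adapted from the proof of [9, Theorem 1].

*Lemma 2:* Let Assumptions 1 and 2 hold, and let $U_i\subset\operatorname{int}X_i$ be open and dense in $X_i$. If a run does not converge, there are a compact connected set $\mathcal C\subset\omega$, an index set $R$, and open intervals $J_i\subset U_i$ for $i\in R$, such that:

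(i) for $i\notin R$, the coordinate $x_i$ is constant on $\mathcal C$;

(ii) for $i\in R$, the coordinate $x_i$ is nonconstant on $\mathcal C$ and takes its values in $J_i$;

(iii) for at least one $i\in R$, the function $\phi_i$ is not affine on $J_i$.

*Proof:* After shrinking $U_i$, we may assume that the active set is locally constant on $U_i$. Choose $z\in\omega$ for which $R_0:=\{i\mid z_i\in U_i\}$ has the largest cardinality. Take $\delta>0$ so small that $J_i:=(z_i-2\delta,z_i+2\delta)\subset U_i$ for $i\in R_0$, and that some point of $\omega$ is at distance more than $\delta$ from $z$.

Choose $m_n\to\infty$ with $x^{m_n}\to z$. Let $l_n$ be the first index after $m_n$ with $\|x^{l_n}-z\|>\delta$. Along a subsequence, $x^{l_n}\to z'$ with $\|z'-z\|=\delta$, and the sets $\{x^{m_n},\dots,x^{l_n}\}$ converge in the Hausdorff metric to a set $\mathcal C\subset\omega$. This set is connected because $d_k\to0$, and it contains $z$ and $z'$.

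On $\mathcal C$ we have $x_i\in J_i$ for all $i\in R_0$. By maximality, $x_i\notin U_i$ on $\mathcal C$ for $i\notin R_0$. The $i$th projection of $\mathcal C$ is then an interval that misses a dense set, so it is a point. Let $R\subset R_0$ be the set of nonconstant coordinates. Then (i) and (ii) hold.

Suppose that (iii) fails, so $\phi_i'\equiv c_i$ on $J_i$ for all $i\in R$. Stationarity of $z$ gives $c_i=a_i^T\lambda^*$ for some $\lambda^*$. On $J_i$, the active functions $f_{ij}$ coincide with $f_i$, and the others are strictly smaller. Hence $f_i$ and $g_i$ are $C^1$ there, with $f_i'=c_i-g_i'$.

Let $n$ be large, $m_n\le k<l_n$ and $i\in R$. Both $x_i^k$ and $x_i^{k+1}$ lie within $3\delta/2$ of $z_i$. Since $d_k\to0$, the linearizations of the inactive functions remain inactive near $x_i^{k+1}$. Therefore

$$\xi_i^k=c_i+\theta_i(x_i^{k+1})-\theta_i(x_i^k),\qquad \theta_i(t):=g_i'(t)+\beta t .$$

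Taking $t=x_i^{k+1}\pm\delta/2$ in (3) gives $|\xi_i^k-a_i^T\lambda^k|\le2\varepsilon_k/\delta$. We sum over $k$ and use $\sum_k\varepsilon_k<\infty$ to obtain

$$\theta_i(z_i')-\theta_i(z_i)=a_i^T\sum_{k=m_n}^{l_n-1}(\lambda^k-\lambda^*)+o(1),\qquad i\in R .$$

Multiply by $z_i'-z_i$ and sum over $i\in R$. Since $\sum_{i\in R}a_i(z_i'-z_i)=A(z'-z)=0$, the right-hand side tends to zero. The left-hand side is at least $\beta\delta^2$, because each $g_i'$ is nondecreasing. This is a contradiction. ∎

## IV. Convergence to a single point

### A. Any number of coupling constraints

We use Sard's theorem [10] in the following form. Consider a $C^s$ map from an open subset of $\mathbb R^n$ to $\mathbb R^m$, where $s\ge\max\{1,n-m+1\}$. The points at which its derivative is not surjective have an image of measure zero.

*Theorem 1:* Let Assumptions 1 and 2 hold, and let all $g_i$ and $F_i$ be of class $C^\nu$, where $\nu=\max\{2,p\}$. There is a null set $\mathcal E\subset\mathbb R^p$, depending only on $A$, $X$ and the functions $\phi_i$, with the following property. For every $b\notin\mathcal E$, every run of Algorithm 1 converges to a stationary point of (1).

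*Proof:* Let $U_i$ consist of the points of $\operatorname{int}X_i$ near which $\phi_i$ is $C^\nu$ and $\phi_i''$ either never vanishes or vanishes identically. This set is open. It is dense because $\phi_i$ is $C^\nu$ wherever the active set is locally constant.

Each of the countably many components of $U_i$ is of one of two kinds. On a *flat* component, $\phi_i'$ is a constant $c_i$. On a *curved* component, $\phi_i'$ has an inverse $\chi_i$ of class $C^{\nu-1}$.

Call $t\in X_i$ a *breakpoint* if it is an endpoint of $X_i$ or a point where $\phi_i$ is not differentiable. There are countably many breakpoints, since $\phi_i+\frac L2t^2$ is convex.

Suppose that a run with right-hand side $b$ does not converge. Take $\mathcal C$, $R$ and $J_i$ from Lemma 2, and fix $z\in\mathcal C$. Partition the agents as follows:

- $N$ contains the $i\in R$ for which $J_i$ lies in a curved component;
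- $P$ contains the $i\in R$ for which $J_i$ lies in a flat component;
- $B$ contains the $i\notin R$ for which $z_i$ is a breakpoint;
- $S$ contains the remaining agents.

By Lemma 2, $N\ne\emptyset$. The *type* of this configuration consists of the partition, the components containing $J_i$ for $i\in R$, and the values $z_i$ for $i\in B$. There are countably many types, so it suffices to place $b$ in a null set determined by the type. The positions of the agents in $S$ have uncountably many possible values and are not part of the type.

If the columns $a_i$, $i\notin B$, do not span $\mathbb R^p$, then $b$ lies in the proper affine subspace $\sum_{i\in B}a_iz_i+\operatorname{span}\{a_i\mid i\notin B\}$, and we are done.

Otherwise, each $x\in\mathcal C$ has a unique multiplier $\lambda(x)$, determined by $a_i^T\lambda(x)=\phi_i'(x_i)$ for $i\notin B$. It is continuous on $\mathcal C$, so $\Lambda:=\lambda(\mathcal C)$ is connected. For $i\in N$, the set $a_i^T\Lambda$ is a nondegenerate interval. Define

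$$H:=\{\lambda\mid a_i^T\lambda=c_i,\ i\in P\},\qquad H_0:=\{v\mid a_i^Tv=0,\ i\in P\},$$

$$W:=\{v\in H_0\mid a_i^Tv=0,\ i\in S\}.$$

Then $\Lambda\subset H$ and $\Lambda-\Lambda\subset W$. In particular, $\dim W\ge1$. Let $\Pi$ be the orthogonal projection onto $W$, and put

$$G(\lambda):=\sum_{i\in N}a_i\chi_i(a_i^T\lambda)+\sum_{i\in B}a_iz_i .$$

This map is $C^{\nu-1}$ on an open set containing $\Lambda$. The objects $G$, $H$ and $W$ depend only on the type. The Jacobian $G'=\sum_{i\in N}\chi_i'\,a_ia_i^T$ is symmetric.

For $x\in\mathcal C$, the equation $Ax=b$ becomes

$$G(\lambda(x))=b-\sum_{i\in P}a_ix_i-\sum_{i\in S}a_iz_i .$$

Consequently $\Pi G=\Pi b$ on $\Lambda$, and $u^TG$ is constant on $\Lambda$ for every $u\in H_0$.

Fix $i_0\in N$ and choose $\bar\lambda\in\Lambda$ such that $\varrho:=a_{i_0}^T\bar\lambda$ is rational. The point $\bar\lambda$ is not isolated in $\Lambda$. Hence the secant directions of $\Lambda$ at $\bar\lambda$ accumulate at a unit vector $v\in W$, and $u^TG'(\bar\lambda)v=0$ for all $u\in H_0$. By symmetry,

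$$v^TG'(\bar\lambda)u=0\qquad\forall u\in H_0 .\tag{7}$$

Restrict $\Pi G$ to the affine space $H_\varrho:=\{\lambda\in H\mid a_{i_0}^T\lambda=\varrho\}$. By (7), the derivative of this restriction at $\bar\lambda$ has range orthogonal to $v$, so it is not onto $W$. Thus $\Pi b$ is a critical value of the restriction.

Since $\dim H_\varrho\le p-1$ and $\dim W\ge1$, we have

$$\nu-1\ge\max\{1,\ \dim H_\varrho-\dim W+1\}.$$

By Sard's theorem, these critical values form a null subset of $W$. Its preimage under $\Pi$ is null in $\mathbb R^p$. Taking the union over $i_0\in N$ and rational $\varrho$ completes the proof. ∎

*Remark 1:* The symmetry of $G'$ is what handles the agents in $S$. It turns the direction $v$, along which the multiplier moves, into a direction missing from the range. This remains true when the prices of the agents in $S$ are allowed to vary, so we never have to enumerate them.

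### B. One coupling constraint

For a run, let $I_i:=[\liminf_kx_i^k,\ \limsup_kx_i^k]$. This is the $i$th projection of $\omega$.

*Theorem 2:* Let Assumption 1 hold, let $p=1$, and let $a_i\ne0$ for all $i$. For every $b$ and every run, each $\phi_i$ is affine on $I_i$. The run converges to a stationary point if either of the following holds:

(a) Assumption 2;

(b) at most one $\phi_i$ is affine on a nondegenerate subinterval of $X_i$.

The idea of a gradient inequality at regular prices comes from [9]. Under Assumption 1, however, the critical prices may be dense. We therefore use such an inequality only at selected iterations, and we compare different prices by measure.

*Proof:* *Step 1: regular prices.* For $s\in\mathbb R$, define

$$t_i(s):=\operatorname*{argmin}_{t\in X_i}\{\phi_i(t)+Lt^2-st\},\qquad \pi_i(s):=s-2Lt_i(s).$$

The minimized function is strongly convex. Hence $t_i$ is nondecreasing and Lipschitz, and $s\mapsto(t_i(s),\pi_i(s))$ parametrizes $\Gamma_i$.

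Call $c\in\mathbb R$ *regular* if, for every $i$, the function $\pi_i$ has a nonzero derivative at each point of $\pi_i^{-1}(a_ic)$. A Lipschitz function on $\mathbb R$ maps the set where its derivative vanishes or fails to exist to a null set. So almost every $c$ is regular.

Fix a regular $c$. Since $\pi_i(s)-s$ is bounded, the set $\pi_i^{-1}(a_ic)$ is nonempty and finite. Moreover,

$$\operatorname{dist}\big(s,\pi_i^{-1}(a_ic)\big)\le K|\pi_i(s)-a_ic|\qquad\forall s\in\mathbb R,$$

with $K$ depending on $c$. This holds near the finite set because the derivatives are nonzero, and elsewhere by continuity and the growth of $\pi_i$. Let $Z(c):=\prod_it_i(\pi_i^{-1}(a_ic))$, a finite set. Then (5) gives

$$\operatorname{dist}(x^{k+1},Z(c))\le K\big(|\lambda^k-c|+r_k\big).\tag{8}$$

*Step 2: few prices are approached at the speed of the iteration.* Let $E$ be the set of regular $c$ such that, for some $K$, the inequality $|\lambda^k-c|\le Kr_k$ holds for infinitely many $k$. We show that $E$ is null.

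Put $\Delta_k:=V_k-\phi_\infty\ge0$ and, for $n\in\mathbb N$,

$$\mathcal K_n:=\{k\ge1\mid\Delta_{k+1}\le nr_k^2\}.$$

Lemma 1(a) gives $\Delta_{k-1}\ge\Delta_{k+1}+\sigma r_k^2$ with $\sigma=(1-\mu)L/4$. For $k\in\mathcal K_n$, it follows that

$$\sqrt{\Delta_{k-1}}-\sqrt{\Delta_{k+1}}\ge\big(\sqrt{n+\sigma}-\sqrt n\big)r_k .$$

The left-hand sides are nonnegative for all $k$ and have a finite sum. Thus $\sum_{k\in\mathcal K_n}r_k<\infty$. By the Borel–Cantelli lemma, the set

$$E_n:=\{c\mid|\lambda^k-c|\le nr_k\text{ for infinitely many }k\in\mathcal K_n\}$$

is null.

Now let $c\in E$. By (8), there is a fixed $z\in Z(c)$ such that both $|\lambda^k-c|\le Kr_k$ and $\|x^{k+1}-z\|\le Kr_k$ hold for infinitely many $k$. Hence $z\in\omega$, so $Az=b$ and $\phi(z)=\phi_\infty$.

Sum (4) over $i$ with $t=z_i$. The multiplier terms cancel, and we get $\phi(x^{k+1})-\phi_\infty\le Kr_k^2$ for these $k$. Since $\varepsilon_{k+1}\le Lr_k^2$, we conclude that $c\in E_n$ for some $n$. So $E$ is null.

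*Step 3: each $\phi_i$ is convex on $I_i$.* Otherwise there are points $t^1<t^2$ in $\operatorname{int}I_i$ at which $\phi_i$ is differentiable and $\phi_i'(t^1)>\phi_i'(t^2)$. Let $s^1<s^2$ be their parameters on $\Gamma_i$.

Take any regular $c$ with $\phi_i'(t^2)<a_ic<\phi_i'(t^1)$. Let $\bar s$ be the first point of $[s^1,s^2]$ with $\pi_i(\bar s)=a_ic$. Then $\pi_i'(\bar s)<0$, and so

$$t_i'(\bar s)=\frac{1-\pi_i'(\bar s)}{2L}>0 .$$

Put $\tau:=t_i(\bar s)\in\operatorname{int}I_i$. Since $t_i$ is monotone with a positive derivative at $\bar s$, and $\pi_i$ is Lipschitz,

$$|\pi-a_ic|\le K|t-\tau|\qquad\text{for all }(t,\pi)\in\Gamma_i\text{ with }t\text{ near }\tau .\tag{9}$$

The sequence $x_i^k$ crosses $\tau$ infinitely often, and at each crossing $|x_i^{k+1}-\tau|\le d_k$. By (5) and (9), $|\lambda^k-c|\le Kr_k$ at all sufficiently late crossings. Thus $E$ contains almost every point of an interval, which contradicts Step 2.

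*Step 4: conclusion.* Fix $z\in\omega$ with multiplier $\lambda^*$. By Step 3, $z_i$ minimizes $\phi_i(t)-a_i\lambda^*t$ on $I_i$. The sum of these functions equals $\phi_\infty-\lambda^*b$ at every point of $\omega$. Hence every point of $\omega$ minimizes each of them. Since $\omega$ projects onto $I_i$, the function $\phi_i$ is affine on $I_i$.

If the run does not converge, the coupling constraint forces at least two of the intervals $I_i$ to be nondegenerate. This is impossible under (b).

Under (a), apply Lemma 2 with $U_i$ equal to $\operatorname{int}X_i$ minus the endpoints of $I_i$. For $i\in R$, the interval $J_i$ meets $I_i$ and avoids its endpoints. So $J_i\subset I_i$, which contradicts Lemma 2(iii). ∎

## V. A counterexample with two coupling constraints

In this section $g_i=0$, $h_i(v)=v$ and $F_i=\phi_i$. With exact subproblem solutions, Algorithm 1 is then the projected gradient method with step $1/\beta$. The same iterates arise for the penalty $h_i=|\cdot|$ if a large constant is added to each $F_i$.

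*Theorem 3:* Let $b=0$ and

$$A=\begin{pmatrix}1&1&1&1&0&0\\-1&0&1&2&1&-1\end{pmatrix}.$$

There are intervals $X_i$, functions $\phi_i$ of class $C^\infty$, a number $L$, and a nonempty relatively open set $\mathcal O\subset\Omega$ with the following property. For every constant $\beta\ge L$ and every $x^0\in\mathcal O$, the exact iterates satisfy $\phi(x^k)\to\min_\Omega\phi$ and

$$\liminf_k x_2^k\le-\tfrac12,\qquad \limsup_kx_2^k\ge\tfrac12 .$$

The first four agents have a curve of minimizers. An arbitrarily small multiplier on the second constraint drives them to one end of this curve, and its sign decides which end. The last two agents supply such multipliers with alternating signs. A drift of this kind appears in [9], where it is produced by infinitely many components.

### A. The four moving agents

Let $(\alpha_1,\dots,\alpha_4)=(-1,0,1,2)$ and

$$\chi_1(s)=3s-s^3,\quad\chi_2(s)=-5s+3s^3,\quad\chi_3(s)=s-3s^3,\quad\chi_4(s)=s+s^3 .$$

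Expanding the polynomials gives

$$\sum_{i=1}^4\chi_i(s+\alpha_i\kappa)=6\kappa^3,\qquad\sum_{i=1}^4\alpha_i\chi_i(s)=0 .\tag{10}$$

On $(-\frac13,\frac13)$ we have $\chi_2'<0$, and $0<\chi_i'\le3$ for $i\ne2$. Let $\chi_i^{-1}$ be the inverse of $\chi_i$ on this interval, and define

$$\phi_i(t):=\int_0^t\chi_i^{-1},\qquad X_2:=\chi_2\big([-\tfrac18,\tfrac18]\big),\qquad X_i:=\chi_i\big([-\tfrac14,\tfrac14]\big)\quad(i\neq2).$$

These intervals are symmetric about $0$, and $X_2=[-\frac{317}{512},\frac{317}{512}]$. Put

$$Y:=\Big\{y\in X_1\times\dots\times X_4\ \Big|\ \sum_iy_i=0\Big\},\qquad Q(y):=\sum_{i=1}^4\phi_i(y_i).$$

*Lemma 3:* (a) For $y\in Y$, we have $Q(y)\ge\frac1{36}\big(\sum_i\alpha_iy_i\big)^2$.

(b) For $0<|\kappa|\le\frac1{16}$, there is $\zeta(\kappa)>0$ with the following property. If $y\in Y$ and $s\in\mathbb R$ satisfy

$$\operatorname{dist}\big(s+\alpha_i\kappa-\phi_i'(y_i),\ \mathcal N_{X_i}(y_i)\big)\le\zeta(\kappa),\qquad i=1,\dots,4,\tag{11}$$

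then $Q(y)<150\kappa^2$ and $\operatorname{sign}(\kappa)\,y_2<-\frac12$.

*Proof:* Let $\tau:=\phi_2'(y_2)\in[-\frac18,\frac18]$ and $z_i:=\chi_i(\tau)$, so that $z_2=y_2$. By (10), $\sum_iz_i=\sum_i\alpha_iz_i=0$. Also $Q(z)=0$, because $\frac{d}{d\tau}\sum_i\phi_i(\chi_i(\tau))=\tau\sum_i\chi_i'(\tau)=0$. Therefore

$$Q(y)=\sum_{i\ne2}\big[\phi_i(y_i)-\phi_i(z_i)-\tau(y_i-z_i)\big].$$

For $i\neq2$ we have $\phi_i''\ge\frac13$, so

$$\tfrac16\|y-z\|^2\le Q(y)\le3\sum_{i\ne2}\big(\phi_i'(y_i)-\tau\big)^2 .\tag{12}$$

Part (a) follows from the first inequality and $\sum_i\alpha_i^2=6$.

For (b), we may assume $\kappa>0$, since all $\chi_i$ are odd. First suppose that the distances in (11) are zero. Let $[\cdot]$ denote the projection onto $[-\frac14,\frac14]$. Then $y_i=\chi_i([s+\alpha_i\kappa])$ for $i\ne2$. The function

$$T(s'):=\sum_{i\ne2}\chi_i([s'+\alpha_i\kappa])$$

is nondecreasing, and $T(s)=-y_2=-\chi_2(\tau)$.

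By (10), $T(\tau)=-\chi_2(\tau)+6\kappa^3$, so $s<\tau$. Since $s-\tau\in\mathcal N_{X_2}(y_2)$, the point $y_2$ is the left endpoint of $X_2$.

For $s'<\tau-2\kappa$, we have $T(s')<\sum_{i\ne2}\chi_i(\tau)=-\chi_2(\tau)$. Hence $s\ge\tau-2\kappa$, and $|\phi_i'(y_i)-\tau|\le4\kappa$ for $i\ne2$. By (12), $Q(y)\le144\kappa^2$.

The general case follows by compactness, because the normal cones have closed graphs. Here $s$ stays bounded as the tolerance tends to zero. Indeed, some $y_i\le0$ is not a right endpoint and some $y_{i'}\ge0$ is not a left endpoint, so (11) bounds $s$ from both sides. ∎

### B. The two driving agents

For $j\ge3$, put

$$\kappa_j:=(-1)^je^{-2j},\qquad\gamma_j:=\frac1{10j+5}-\frac1{10j+5.5}.$$

Choose $\eta_j\in(0,e^{-j}]$ so small that

$$2\eta_j+4\sqrt{2\eta_j/\gamma_j}\le\zeta(\kappa_j).\tag{13}$$

We define functions $\hat\kappa(t)$ and $\hat\eta(t)$ for small $t>0$ in terms of $\ell=1/t$:

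- $\hat\kappa=\kappa_j$ for $\ell\in[10j+1,10j+9]$;
- $\hat\eta=\eta_j$ for $\ell\in[10j+3,10j+7]$;
- $\hat\eta=e^{-j}$ for $\ell\in[10j-2,10j+2]$.

Across the gaps, interpolate in $\ell$ with affine copies of one smooth monotone step function. Both functions and all their derivatives with respect to $\ell$ are $O(e^{-\ell/10})$. Extended by zero to $t\le0$, they are therefore $C^\infty$ in $t$. Set

$$\phi_5(t):=\int_0^t(\hat\eta+\hat\kappa),\qquad\phi_6(t):=\int_0^t(\hat\eta-\hat\kappa).$$

For $1/t\in[10j,10j+10]$, we have $\int_0^t\hat\eta\ge e^{-j}/(Kj^2)$ and $\int_0^t|\hat\kappa|\le Ke^{-2j}$. Hence there is $\bar t\in(0,\frac1{40})$ with

$$0\le\phi_5(t),\ \phi_6(t)\le Ke^{-1/(10t)}\qquad\text{for }0<t\le\bar t .\tag{14}$$

Take $X_5=X_6=[-\bar t,\bar t]$, and let $L\ge1$ be a Lipschitz constant for all $\phi_i'$.

We also need that

$$D(t,t'):=\hat\eta(t)+\hat\eta(t')+\hat\kappa(t)-\hat\kappa(t')>0\tag{15}$$

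whenever $t,t'\in(0,\bar t]$ and $|1/t-1/t'|\le1$. This is clear if $\hat\kappa(t)=\hat\kappa(t')$. Otherwise both reciprocals lie in one interval $[10j-2,10j+2]$, where $\hat\eta=e^{-j}>|\hat\kappa|$.

### C. Proof of Theorem 3

On $\Omega$ we have $x_6-x_5=\sum_{i\le4}\alpha_ix_i$. By Lemma 3(a) and (14),

$$\phi(x)\ge\tfrac1{36}(x_5-x_6)^2\ge0=\phi(0).\tag{16}$$

Write $w:=(x_5+x_6)/2$, and define

$$\mathcal O_j:=\{x\in\Omega\mid w>0,\ \ 10j+4<1/w<10j+6,\ \ \phi(x)<e^{-j/2}\}.$$

This set is relatively open. For large $j$, it contains $(0,0,0,0,t,t)$ with $t=1/(10j+5)$.

It suffices to prove the following claim for all $j\ge j_0$, with $j_0$ independent of $\beta$, and then to take $\mathcal O=\mathcal O_{j_0}$.

*Claim.* If $x^m\in\mathcal O_{j-1}$, then a later iterate lies in $\mathcal O_j$ and satisfies $(-1)^jx_2<-\frac12$.

The exact iterates satisfy (6) with $\varepsilon_k=0$. They also satisfy, for some $\lambda^k\in\mathbb R^2$,

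$$a_i^T\lambda^k-\phi_i'(x_i^k)-\beta(x_i^{k+1}-x_i^k)\in\mathcal N_{X_i}(x_i^{k+1}),\qquad i=1,\dots,6.\tag{17}$$

By (6) and (16), both $d_k$ and $|x_5^k-x_6^k|$ are at most $6e^{-(j-1)/4}$ for all $k\ge m$.

Let $j$ be large and suppose that $1/w^k\in[10j-6,10j+6]$. Then the reciprocals of $x_5^k$, $x_6^k$, $x_5^{k+1}$, $x_6^{k+1}$ and $w^{k+1}$ are all within $\frac14$ of $1/w^k$. In particular, the bounds on agents 5 and 6 are inactive. Adding their two equations in (17) eliminates the multiplier:

$$2\beta(w^k-w^{k+1})=D(x_5^k,x_6^k).$$

By (15) and compactness, the right-hand side has a positive lower bound in this range. So $1/w^k$ increases, by at most $\frac14$ per step, until it exceeds $10j+6$.

Consider the steps of this passage with $1/w^k\in[10j+4.5,10j+5.5]$. In each of them $D=2\eta_j$, so $w$ decreases by exactly $\eta_j/\beta$. Together they decrease $w$ by at least $\gamma_j$. Their number is therefore at least $\beta\gamma_j/\eta_j$.

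Since (6) gives $\frac\beta2\sum_{k\ge m}d_k^2\le1$, one of these steps satisfies

$$\beta d_k\le\sqrt{2\eta_j/\gamma_j}.$$

Fix this $k$. Equation (17) for $i=5$ gives $|\lambda_2^k-\kappa_j|\le\eta_j+\beta d_k$. For $i\le4$, it follows from (17) that

$$\operatorname{dist}\big(\lambda_1^k+\alpha_i\kappa_j-\phi_i'(x_i^{k+1}),\ \mathcal N_{X_i}(x_i^{k+1})\big)\le2(\eta_j+\beta d_k)+(L+\beta)d_k\le\zeta(\kappa_j),$$

where the last inequality uses $L\le\beta$ and (13).

Lemma 3(b) now gives $(-1)^jx_2^{k+1}<-\frac12$. Together with (14), it also gives

$$\phi(x^{k+1})\le150e^{-4j}+Ke^{-j}<e^{-j/2}$$

for large $j$. Finally, $1/w^{k+1}\in(10j+4,10j+6)$, so $x^{k+1}\in\mathcal O_j$. This proves the claim and the theorem. ∎

*Remark 2:* Theorem 1 applies to these data. For almost every other right-hand side, all runs converge.

*Remark 3:* The restriction to scalar agents cannot simply be dropped. Merge the six variables into one agent and move the two equations into its local feasible set. Give this agent further variables, with zero cost, that alone enter the coupling constraints. The oscillation then persists for every feasible right-hand side.

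## VI. Conclusion

For scalar agents on compact intervals, with polyhedral penalties and a constant proximal parameter, separability can replace the KL inequality in proving that SCP converges. With one constraint involving all agents, it does so for every right-hand side. With $p$ constraints and $C^{\max\{2,p\}}$ data, it does so for almost every right-hand side, and exceptions occur already for $p=2$.

We have not determined whether the smoothness in Theorem 1 can be lowered or whether Assumption 2 can be removed entirely. The proofs give no rate of convergence, and they require the inner solver to return feasible points.
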